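\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Optimal Approximation by Deep Fr\'echet Neural Networks under Arbitrary Predictor Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

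\begin{abstract}
Deep Fr\'echet neural networks (DFNNs) predict a metric-space-valued response by applying global Fr\'echet regression to the last hidden layer of a ReLU network. Their universal approximation theorem, due to Kim, Chen and Dubey, gives no rate, and its uniform version assumes bounds on the network weights and on the covariance of the last hidden layer. We remove these assumptions and determine the exact worst-case order of approximation. If the conditional Fr\'echet objective has H\"older smoothness $r$ in $p$ predictors, then $q$ nodes in the last hidden layer suffice to minimize it to within $Cq^{-r/p}$, uniformly over the support of the predictors. The constant depends on neither the response space nor the predictor distribution, which may be singular or discrete. The network has $q$ nonzero parameters up to a logarithmic factor. A matching lower bound holds at every depth. The main step is to construct, for every probability measure on a cube, an orthogonal projection that is bounded in the supremum norm and approximates H\"older functions uniformly at the optimal rate. We also show that approximation in Fr\'echet risk needs only a second moment and the existence of the minimizers involved.
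\end{abstract}

\section{Introduction}\label{sec:intro}

Distributions, networks, covariance matrices and compositions often serve as responses in regression. They are naturally viewed as points of a metric space, and the regression target is then the conditional Fr\'echet mean \citep{pete:19}. Several deep learning methods estimate this target. They use a manifold representation \citep{iao:25}, learned nonnegative weights \citep{zhou:26}, or scalar networks attached to anchor responses \citep{mata:26}.

The deep Fr\'echet neural network (DFNN) of \citet{kim:25} passes the last hidden layer of a ReLU network to a global Fr\'echet regression. Theorem~1 of that paper states that DFNNs approximate the conditional Fr\'echet mean in probability when the conditional objective is smooth and has a well-separated minimizer. It states uniform approximation under two further assumptions, on the weight matrices and on the covariance of the last hidden layer. It does not say how large the network must be, and the approximation error remains unquantified in the subsequent risk bounds.

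Approximation rates for ordinary networks do not settle this question, because the output layer of a DFNN has no free coefficients. It projects the conditional objective orthogonally onto the span of the last hidden layer, in $L^2$ of the predictor distribution. Such a projection can have a large uniform error even when the span contains an excellent uniform approximant. The usual bounds that exclude this require a predictor density bounded above and below \citep{huan:03,bell:15}. That condition fails for discrete or collinear predictors, and it cannot be expected of a learned representation.

We show that no condition on the predictor distribution is needed. A suitable last hidden layer attains the rate that is optimal for uniformly distributed predictors, without a logarithmic loss.

Section~\ref{sec:method} recalls the DFNN and Section~\ref{sec:theory} states the results. Section~\ref{sec:disc} discusses their scope. Appendix~\ref{sec:related} reviews related work, and Appendices~\ref{sec:proj}--\ref{sec:other} contain the proofs.

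\subsection*{Main Contributions}
\begin{itemize}
\item We prove a uniform approximation theorem with an explicit rate and network size, for every separable response space and every predictor distribution (Theorem~\ref{thm:upper} and Corollary~\ref{cor:dist}). The hidden layers do not depend on the response.
\item We prove that the rate cannot be improved (Theorem~\ref{thm:lower}). The lower bound also shows that the two additional assumptions of \citet{kim:25} have to be dropped (Remark~\ref{rem:assumptions}).
\item We prove approximation in Fr\'echet risk without smoothness, separation, compactness or uniqueness (Theorem~\ref{thm:risk}).
\item We construct uniformly stable least squares projections of optimal order for arbitrary measures (Proposition~\ref{prop:main} and Theorem~\ref{thm:upper}(i)). To our knowledge this is new even for real-valued responses.
\end{itemize}

\section{DFNN: The Output Layer as a Projection}\label{sec:method}

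Let $(\Omega,d)$ be a separable metric space and let $(X,Y)$ take values in $\D\times\Omega$, where $\D=[0,1]^p$. Write $\mu$ for the law of $X$ and $S$ for its support. We assume throughout that $\E d^2(Y,o)<\infty$ for some $o\in\Omega$. Fix a conditional law of $Y$ given $X=x$ with finite second moment for each $x$, on the completion of $\Omega$ if necessary, and put
\[
M(\omega,x)=\E\{d^2(Y,\omega)\mid X=x\},\qquad m_\oplus(x)\in\argmin_{\omega\in\Omega}M(\omega,x).
\]

With $\sigma(t)=\max(t,0)$ acting on coordinates, a network $\theta=(\mathbf W_l,\mathbf b_l)_{l\le L}$ computes $g^{(0)}(x)=x$ and $g^{(l)}(x)=\sigma\{\mathbf W_lg^{(l-1)}(x)+\mathbf b_l\}$. Write $g=g^{(L)}$, and call the number of coordinates of $g$ the \emph{final width}. We call the network \emph{admissible} if $\Sigma=\mathrm{Cov}\{g(X)\}$ is invertible. Its weight function and its output are
\begin{gather*}
s_\theta(x,x')=1+\{g(x)-\E g(X)\}^\top\Sigma^{-1}\{g(x')-\E g(X)\},\\
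m_\theta(x)\in\argmin_{\omega\in\Omega}\E\{s_\theta(x,X)\,d^2(Y,\omega)\}.
\end{gather*}
This is the population DFNN of \citet{kim:25}. We allow final width zero, with $s_\theta\equiv1$.

The operator
\[
\Pi_\theta f(x)=\int s_\theta(x,x')f(x')\,d\mu(x')
\]
is the orthogonal projection of $L^2(\mu)$ onto the span of $1$ and the coordinates of $g$. The output $m_\theta(x)$ minimizes $\{\Pi_\theta M(\omega,\cdot)\}(x)$ over $\omega$. We measure its error by the distance to $m_\oplus(x)$ and by the \emph{regret}
\[
\mathcal E_\theta(x)=M(m_\theta(x),x)-M(m_\oplus(x),x).
\]
For the Fr\'echet risk $R(m)=\E d^2(Y,m(X))$ we have $R(m_\theta)-R(m_\oplus)=\E\,\mathcal E_\theta(X)$.

\begin{remark}\label{rem:naive}
Piecewise polynomial features do not give a uniform bound for general $\mu$. In a square of side $h$, put equal masses at $(0,0)$, $(h,0)$ and $(h/2,\varepsilon)$, and let a fourth mass at $(0,h)$ tend to zero. The least squares plane for $f(x)=x_1^2$ tends to $hx_1-h^2x_2/(4\varepsilon)$. Its error at the fourth point is $h^3/(4\varepsilon)$, which is unbounded as $\varepsilon\to0$.
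\end{remark}

\section{Theoretical Results}\label{sec:theory}

For $r>0$ write $r=r_0+\beta$, with $r_0$ an integer and $0<\beta\le1$. Let $\Hol^r_k$ be the set of functions on $[0,1]^k$ whose partial derivatives of order at most $r_0$ are bounded by one, and whose derivatives of order $r_0$ are $\beta$-H\"older with constant one for the maximum norm.

\begin{assumption}\label{ass:exist}
For $x\in S$, the minimizer $m_\oplus(x)$ exists, and so does $m_\theta(x)$ for every admissible network. They are chosen as measurable functions of $x$ and of $g(x)$, respectively.
\end{assumption}

\begin{assumption}\label{ass:smooth}
There are $r,K>0$ and a continuous map $\tau\colon\D\to[0,1]^k$ such that, for all $\omega,\omega'\in\Omega$, the function $M(\omega,\cdot)-M(\omega',\cdot)$ agrees on $S$ with $F\circ\tau$ for some $F\in K\Hol^r_k$.
\end{assumption}

Assumption~\ref{ass:exist} makes the DFNN well defined and does not require uniqueness. The Sobolev condition of \citet[Assumption~3]{kim:25} implies Assumption~\ref{ass:smooth} with integer $r$, $k=p$ and $\tau$ the identity. A general $\tau$ covers objectives that depend on the predictors through $k$ nonlinear indices. The law of $\tau(X)$ can then be singular even when $X$ is uniform. All uniform statements concern $S$, because the law of $(X,Y)$ says nothing about $M$ outside it. For full support, $S=\D$.

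\begin{theorem}\label{thm:upper}
For $r>0$ and $k\ge1$ there is a constant $C=C(r,k)$ with the following property. For every probability measure $\mu$ on $\D$, every continuous $\tau\colon\D\to[0,1]^k$ and every integer $q\ge1$, there is an admissible network $\theta$ of final width at most $q$, depending only on $(\mu,\tau,r,q)$, such that the following hold.
\begin{enumerate}[(i)]
\item We have $\sup_{x\in S}\E|s_\theta(x,X)|\le C$ and
\[
\sup_{F\in\Hol^r_k}\ \sup_{x\in S}|F(\tau(x))-\Pi_\theta(F\circ\tau)(x)|\le Cq^{-r/k}.
\]
\item For every response space and every conditional law satisfying Assumptions~\ref{ass:exist} and~\ref{ass:smooth},
\[
R(m_\theta)-R(m_\oplus)\le\sup_{x\in S}\mathcal E_\theta(x)\le CKq^{-r/k}.
\]
\item If $k=p$ and $\tau$ is the identity, the network has at most $C\log(q+2)$ hidden layers and at most $Cq\log^C(q+2)$ nonzero parameters.
\end{enumerate}
\end{theorem}

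To pass from regret to distance, define the separation modulus
\[
\Delta(\rho)=\inf_{x\in S}\ \inf_{d(\omega,m_\oplus(x))\ge\rho}\{M(\omega,x)-M(m_\oplus(x),x)\}.
\]
Assumption~4 of \citet{kim:25} requires $\Delta(\rho)>0$ for all $\rho>0$.

\begin{corollary}\label{cor:dist}
Let $\theta$ be the network of Theorem~\ref{thm:upper}.
\begin{enumerate}[(i)]
\item Under Assumptions~\ref{ass:exist} and~\ref{ass:smooth}, $\sup_S d(m_\theta,m_\oplus)\le\rho$ whenever $\Delta(\rho)>CKq^{-r/k}$. In particular, if $\Delta(\rho)\ge c_0\rho^\alpha$ for small $\rho$, with $c_0,\alpha>0$, then for large $q$
\[
\sup_{x\in S}d(m_\theta(x),m_\oplus(x))\le(2CK/c_0)^{1/\alpha}\,q^{-r/(\alpha k)}.
\]
\item Let $\Omega$ be a closed convex subset of a separable Hilbert space. Suppose that for every unit vector $u$ the function $\langle u,m_\oplus\rangle$ agrees on $S$ with $F\circ\tau$ for some $F\in K\Hol^r_k$. Then $\sup_Sd(m_\theta,m_\oplus)\le CKq^{-r/k}$.
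\end{enumerate}
\end{corollary}

Part (i) gives the uniform conclusion of \citet[Theorem~1(i)]{kim:25} from their existence, smoothness and separation assumptions alone, together with a rate. Part (ii) applies to univariate distributions with the Wasserstein metric, graph Laplacians with the Frobenius metric, and the Aitchison simplex.

We next show that these rates are sharp, even for uniformly distributed predictors and for errors measured in probability.

\begin{theorem}\label{thm:lower}
For $p\ge1$ and $r>0$ there are constants $c,K_0>0$, depending only on $(p,r)$, for which the following hold with $X$ uniform on $\D$.
\begin{enumerate}[(i)]
\item For each $\alpha\ge2$ there is a bounded separable metric space $\Omega$ with this property. For every $q\ge1$ there is a conditional law satisfying Assumption~\ref{ass:exist}, with $M(\omega,\cdot)\in K_0\Hol^r_p$ for all $\omega$ and $\Delta(\rho)\ge(\rho/3)^\alpha$ for all $\rho$, under which every admissible network of final width at most $q$ satisfies
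\[
\mathbb P\big\{\mathcal E_\theta(X)\ge cq^{-r/p}\ \text{ and }\ d(m_\theta(X),m_\oplus(X))\ge cq^{-r/(\alpha p)}\big\}\ge2^{-p-1}.
\]
\item Let $\Omega=\ell^2$. For every $q\ge1$ there is a conditional law with $\langle u,m_\oplus\rangle\in K_0\Hol^r_p$ for all unit vectors $u$, under which every such network satisfies $d(m_\theta(X),m_\oplus(X))\ge cq^{-r/p}$ with probability at least $2^{-p-1}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:size}
Each node in the last hidden layer of an admissible network has a nonzero incoming weight. Hence, with $W$ nonzero parameters, the optimal worst-case regret is $W^{-r/p}$ up to a logarithmic factor. By contrast, very deep networks approximate a single real Lipschitz function at the rate $W^{-2/p}$ \citep{yaro:18}. Depth gives no such gain for DFNNs over general response spaces.
\end{remark}

\begin{remark}\label{rem:assumptions}
Assumptions~5 and~6 of \citet{kim:25} require $\lambda_{\min}(\Sigma)\ge\lambda_\star>0$ and, among other bounds, $\prod_l\|\mathbf W_l\|_{\mathrm{op}}\le W^\star$. They cannot hold on the full parameter space, which contains the zero network. Suppose instead that they define the permitted class. Then $g$ is $W^\star$-Lipschitz, so the final width $q$ satisfies
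\[
q\lambda_\star\le\operatorname{tr}\Sigma\le(W^\star)^2\operatorname{tr}\mathrm{Cov}(X)\le(W^\star)^2p/4.
\]
The final width is therefore bounded. Theorem~\ref{thm:lower}(i) supplies a smooth, well-separated problem that this class does not approximate at any depth.
\end{remark}

Finally, approximation in risk needs no regularity. The next result strengthens Theorem~1(ii) and the risk convergence in Corollary~2 of \citet{kim:25}.

\begin{theorem}\label{thm:risk}
Under Assumption~\ref{ass:exist}, there are admissible networks $\theta_j$ with $R(m_{\theta_j})\to R(m_\oplus)$. Suppose also that, for $\mu$-almost every $x$, every minimizing sequence of $M(\cdot,x)$ converges to $m_\oplus(x)$. Then $d(m_{\theta_j}(X),m_\oplus(X))\to0$ in probability.
\end{theorem}

\section{Discussion}\label{sec:disc}

The worst-case approximation error of a DFNN is determined by its final width, the smoothness of the objective, and the number of variables on which the objective depends. Irregularity of the predictor distribution does not affect the rate. Theorem~\ref{thm:upper}(i) also applies to an empirical measure. For every sample, it gives a network whose empirical weights have bounded average absolute value, and whose bias is $O(q^{-r/k})$ at each design point.

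Our results concern approximation. The hidden layers depend on $\mu$, and we do not bound the magnitudes of their weights. We therefore make no claim about the estimation error of empirical risk minimization or about gradient training. The lower bounds are worst-case statements, and particular response spaces may allow faster rates.

\appendix

\section{Detailed Review of Related Work}\label{sec:related}

\subsection{Networks with Metric-Space-Valued Outputs}
\citet{zhou:26} prove qualitative universal approximation on compact response spaces, for targets that are weighted Fr\'echet means with continuous nonnegative weights. \citet{krat:23} approximate maps between metric spaces by networks that output probability measures, with quantitative results under additional geometric structure. \citet{mata:26} prove upper bounds on the excess risk of an anchor-based estimator in bounded spaces. Their bounds involve the number of anchors and how well the anchors cover the space. None of these works treats an output layer that acts by orthogonal projection.

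\subsection{Orthogonal Projections in the Supremum Norm}
The best error of an orthogonal projection of given rank is called the orthoprojection or Fourier width. It has been studied mainly for Lebesgue measure \citep{teml:18}. For that measure, univariate spline projections are bounded independently of the knots \citep{shad:01}, whereas the analogue for triangulations fails \citep{oswa:08}. \citet{huan:03}, \citet{bell:15} and \citet{kery:20} allow densities bounded above and below. \citet{krie:24} fix the subspace and choose the measure. Here the measure is given and the subspace must be chosen.

\subsection{Origins of the Techniques}
Lemma~\ref{lem:helmert} uses Helmert contrasts \citep{lanc:65}, on blocks of geometrically increasing mass. The cube-dependent norms on polynomials in Proposition~\ref{prop:main}, and its induction of bounded length, are inspired by work on Whitney's extension problem \citep{feff:05}. The network construction uses the triangle waves of \citet{telg:16} and interleaved grids as in \citet{yaro:18}. The lower bound rests on the classical fact that an orthogonal system is far from every subspace of small dimension; see \citet{maly:22}.

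\section{Stable Projections for Arbitrary Weights}\label{sec:proj}

For a finite set $I$ with positive weights $w_v$, let $\ell^2(I)$ have inner product $\sum_vw_vf(v)f'(v)$. Subsets inherit the weights. Adjoints, means and orthogonal projections $\Pi_V$ refer to this inner product. For an operator $G$, let $\|G\|_\infty$ be its norm between supremum norms, and put $\tn G=\max(\|G\|_\infty,\|G^*\|_\infty)$. This norm is submultiplicative. From now on, $C$ denotes constants that depend only on $(r,k)$.

Dyadic subcubes of $[0,1]^k$ are half-open, except that faces in the hyperplanes $z_i=1$ are included. We continue the dyadic tree upward with the cubes $[0,2^j]^k$, $j\ge1$.

\begin{proposition}\label{prop:main}
Let $I$ be a finite set with positive weights, let $z_v\in[0,1]^k$ for $v\in I$, and let $h\le1$ be a power of two. Let $J$ be the number of dyadic cubes with side in $[h,1]$ that contain some $z_v$. There is a subspace $V\subset\ell^2(I)$ containing the constants such that
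\[
\dim V\le CJ,\qquad\|\Pi_V\|_\infty\le C,\qquad\sup_{F\in\Hol^r_k}\|F-\Pi_VF\|_\infty\le Ch^r.
\]
Here $F$ is identified with the vector $(F(z_v))_{v\in I}$.
\end{proposition}

The proof repeatedly groups the points into clusters and removes the cluster means. The following lemma identifies what remains with a function on a smaller weighted set, so that the operation can be repeated.

\begin{lemma}\label{lem:helmert}
Let $B$ be a finite ordered set with positive weights, and let $v_0$ be a point of maximal weight. There is a linear isometry $U$ from $\ell^2(B\setminus\{v_0\})$ onto the mean-zero functions in $\ell^2(B)$, with $\|U\|_\infty\le8$ and $\|U^*\|_\infty\le4$. Moreover, $B\setminus\{v_0\}$ splits into at most $1+\log_2|B|$ consecutive blocks, on each of which $U^*f-f$ is constant for every $f$.
\end{lemma}

\begin{proof}
The case $|B|=1$ is trivial. Put $B_0=\{v_0\}$, and write $a_l$ for the weight of $B_l$. Suppose $B_0,\dots,B_{l-1}$ have been chosen. If the remaining points weigh at most $6a_{l-1}$, let them form the last block $B_n$, with $n=l$. Otherwise let $B_l$ be the shortest initial segment of them that weighs at least $2a_{l-1}$. No point weighs more than $a_0\le a_{l-1}$, so $a_l\le3a_{l-1}$, and the points still remaining weigh more than $a_l$. Thus
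\[
2a_{l-1}\le a_l\le3a_{l-1}\quad(1\le l<n),\qquad a_n\le6a_{n-1},\qquad a_n\ge a_{n-1}\ \text{ if }n\ge2.
\]
Since $2^{n-1}a_0\le a_{n-1}\le|B|a_0$, we have $n\le1+\log_2|B|$.

For $1\le l\le n$ let $B_{\ge l}=B_l\cup\dots\cup B_n$, of weight $a_{\ge l}$, and define
\[
\rho_l=\frac{a_{l-1}}{a_{\ge l}},\qquad
\gamma_l=\Big\{\frac{a_l}{a_{l-1}(1+\rho_l)}\Big\}^{1/2},\qquad
\phi_l=\gamma_l(1_{B_{l-1}}-\rho_l1_{B_{\ge l}}).
\]
The $\phi_l$ have mean zero and squared norms $a_l$. They are orthogonal, because $\phi_l$ is constant on the support of every later one. Write $\bar f_l$ and $\bar f_{\ge l}$ for the means on $B_l$ and $B_{\ge l}$. Extending $f$ by zero at $v_0$, set
\[
Uf=f+\sum_{l=1}^n\bar f_l(\phi_l-1_{B_l}).
\]
This map fixes the functions with mean zero on each block and sends $1_{B_l}$ to $\phi_l$. It is therefore an isometry, and it is onto the mean-zero functions by a dimension count. On $B_l$,
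\[
U^*f=f-\bar f_l+\frac{\gamma_la_{l-1}}{a_l}(\bar f_{l-1}-\bar f_{\ge l}).
\]
We have $(\gamma_la_{l-1}/a_l)^2=a_{l-1}/\{a_l(1+\rho_l)\}\le1$. For $l<n$ this follows from $a_l\ge a_{l-1}$, and for $l=n$ the quantity equals $\rho_n/(1+\rho_n)$. Hence $\|U^*\|_\infty\le4$. The same bound gives $\gamma_l\rho_l\le a_l/a_{\ge l}\le a_l/a_n$, so $\sum_l\gamma_l\rho_l\le3$. Since $\gamma_l\le\sqrt6$, we get $\|U\|_\infty\le2+\sqrt6+3<8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We construct an operator $G$ that is small on $\Hol^r_k$ and has $GG^*$ close to the identity. The space $V$ will be its kernel. Fix any order on $I$.

\medskip\noindent\emph{Step 1: Norms and constants.}
Let $\mathcal P$ be the space of polynomials of degree at most $r_0$, and let $N=\dim\mathcal P$. Write $\|P\|_Q$ for the root mean square of $P$ on a cube $Q$ under Lebesgue measure. By equivalence of norms and scaling, there is $C_0\ge1$ such that
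\[
\sup_{Q'}|P|\le C_0\lambda^{r_0}\|P\|_Q
\]
whenever $Q\subset Q'$ are cubes with side ratio $\lambda\ge1$. For a cube $Q$ of side $H$, define a Euclidean norm on the dual space $\mathcal P^*$ by
\[
|\psi|_Q=\frac{(H/h)^r}{4C_0}\sup\{|\psi(P)|:\|P\|_Q\le1\},
\]
and let $\dist_Q$ be the associated distance. We have $\|P\|_Q\le C_0\|P\|_{Q'}$ and $\|P\|_{Q'}\le C_0\lambda^{r_0}\|P\|_Q$. Therefore
\begin{equation}\label{eq:norms}
C_0^{-1}\lambda^\beta|\psi|_Q\le|\psi|_{Q'}\le C_0\lambda^r|\psi|_Q.
\end{equation}
Put
\[
\kappa=\frac1{2^{r+1}C_0},\qquad\Gamma=C_0(1+1/\kappa),\qquad\vartheta=\frac1{4N\,81^{N+1}}.
\]
Choose an integer $t\ge1$ with $2C_0\Gamma^N2^{-t\beta}\le\vartheta$, and put $\varepsilon=(4C_02^{tr})^{-1}\le\kappa$. All these constants depend only on $(r,k)$.

\medskip\noindent\emph{Step 2: Initialization.}
We define sets $I\supset I_1\supset\dots\supset I_{N+1}$ and operators $G_i\colon\ell^2(I)\to\ell^2(I_i)$. For $v\in I_i$, define $\psi_i(v)\in\mathcal P^*$ by $\psi_i(v)(P)=(G_iP)(v)$. Each $v\in I_i$ will also carry a dyadic cube $Q_i(v)\ni z_v$ with
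\begin{equation}\label{eq:inv1}
|\psi_i(v)|_{Q_i(v)}\le1.
\end{equation}
We call $v$ \emph{active} if this cube has side less than one, and \emph{finished} otherwise.

In round $0$, a cluster consists of the points in one dyadic cube of side $h$. Remove a heaviest point from each cluster to obtain $I_1$. Let $U_0$ be the direct sum of the isometries of Lemma~\ref{lem:helmert}, and set $G_1=U_0^*$. If $Q$ is the cube of side $h$ containing $z_v$, then $|(G_1P)(v)|\le4C_0\|P\|_Q$, so $|\psi_1(v)|_Q\le1$. Let $Q_1(v)$ be the largest dyadic cube containing $z_v$, with side in $[h,1]$, that satisfies \eqref{eq:inv1}.

A point active at the start of round $i\ge1$ will have been active in rounds $1,\dots,i-1$, with increasing cubes. It will have acquired functionals $\Psi_1(v),\dots,\Psi_{i-1}(v)$, whose span we denote by $\mathcal L_{i-1}(v)$, with $\mathcal L_0(v)=\{0\}$. We maintain the property
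\begin{equation}\label{eq:inv2}
\dist_{Q_i(v)}(\psi_i(v),\mathcal L_{i-1}(v))\ge2\kappa\qquad\text{for active }v.
\end{equation}
For $i=1$ it follows from \eqref{eq:norms}, because the norm for the parent of $Q_1(v)$ exceeds one.

\medskip\noindent\emph{Step 3: Round $i$, for $1\le i\le N$.}
For each dyadic cube $Q$, cover the unit ball of $|\cdot|_Q$ by at most $C$ disjoint half-open boxes of diameter at most $\varepsilon$. Two active points belong to the same cluster if they have the same cube and their functionals $\psi_i$ lie in the same box. There are at most $CJ$ clusters.

Remove a heaviest point from each cluster to obtain $I_{i+1}$. Let $U_i\colon\ell^2(I_{i+1})\to\ell^2(I_i)$ act by Lemma~\ref{lem:helmert} on clusters and as the identity on finished points. Let $E_i$ be the operator on $\ell^2(I_i)$ that averages within clusters and gives zero at finished points.

Fix $v\in I_{i+1}$ that is active in this round, and suppress it from the notation. Let $\Psi_i$ be the mean of $\psi_i$ over its cluster, so that $\Psi_i(P)=(E_iG_iP)(v)$. By \eqref{eq:inv1}, \eqref{eq:inv2} and $\varepsilon\le\kappa$, we have $|\Psi_i|_{Q_i}\le1$ and $\dist_{Q_i}(\Psi_i,\mathcal L_{i-1})\ge\kappa$. It follows that
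\begin{equation}\label{eq:cond}
\max_{j\le i}|c_j|\le\Gamma^i\Big|\sum_{j\le i}c_j\Psi_j\Big|_{Q_i}\qquad\text{for all }c\in\R^i.
\end{equation}
Indeed, if the norm on the right equals $a$, then $|c_i|\le a/\kappa$. The sum over $j<i$ then has norm at most $(1+1/\kappa)a$ for $Q_i$, and at most $\Gamma a$ for $Q_{i-1}$ by \eqref{eq:norms}. Induction on $i$ gives \eqref{eq:cond}.

Define $\widetilde\psi(P)=(U_i^*G_iP)(v)$. The operator $U_i^*$ annihilates constants on the cluster and has norm at most $4$. Hence $|\widetilde\psi|_{Q_i}\le4\varepsilon$.

Let $H$ be the side of $Q_i$. Consider the ancestors $Q$ of $Q_i$ with side between $2^tH$ and $\max(1,2^tH)$. Call such a cube \emph{feasible} if $\dist_Q(\widetilde\psi,\mathcal L_i)\le1$. The smallest one is feasible by \eqref{eq:norms} and the choice of $\varepsilon$. Let $Q_{i+1}$ be the largest feasible cube, and let $\sum_{j\le i}c_{ij}(v)\Psi_j$ be the point of $\mathcal L_i$ nearest to $\widetilde\psi$ in $|\cdot|_{Q_{i+1}}$. At finished points, set $c_{ij}(v)=0$ and keep the cube unchanged. Now define
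\begin{equation}\label{eq:rec}
(G_{i+1}f)(v)=(U_i^*G_if)(v)-\sum_{j=1}^ic_{ij}(v)\,(E_jG_jf)(v),\qquad v\in I_{i+1}.
\end{equation}

For the active point under consideration, $\psi_{i+1}=\widetilde\psi-\sum_jc_{ij}\Psi_j$, so \eqref{eq:inv1} holds at stage $i+1$. If the point remains active, the parent of $Q_{i+1}$ was considered and found infeasible. Then \eqref{eq:norms} gives \eqref{eq:inv2} at stage $i+1$.

The coefficients are small. By \eqref{eq:norms}, $|\psi_{i+1}|_{Q_i}\le C_02^{-t\beta}$, and therefore
\[
\Big|\sum_jc_{ij}\Psi_j\Big|_{Q_i}\le4\varepsilon+C_02^{-t\beta}\le2C_02^{-t\beta}.
\]
By \eqref{eq:cond} and the choice of $t$,
\begin{equation}\label{eq:small}
|c_{ij}(v)|\le\vartheta.
\end{equation}

In round $N$, inequality \eqref{eq:cond} shows that $\mathcal L_N=\mathcal P^*$. Every cube considered is then feasible. Thus all points of $I_{N+1}$ are finished. Put $G=G_{N+1}$.

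\medskip\noindent\emph{Step 4: $G$ is small on $\Hol^r_k$.}
Fix $F\in\Hol^r_k$, and let $T_v\in\mathcal P$ be its Taylor polynomial at $z_v$. Put
\[
e_i=\max_{v\in I_i}|\{G_i(F-T_v)\}(v)|.
\]
Taylor's theorem and $\|U_0^*\|_\infty\le4$ give $e_1\le Ch^r$.

Suppose $v$ and $v'$ share a cluster in round $j\ge1$, with cube $Q$ of side $H$. Both $T_v$ and $T_{v'}$ are within $CH^r$ of $F$ on $Q$. By \eqref{eq:inv1} and the definition of $|\cdot|_Q$,
\[
|\{G_j(F-T_v)\}(v')|\le e_j+|\psi_j(v')(T_{v'}-T_v)|\le e_j+Ch^r.
\]
Apply \eqref{eq:rec} to $f=F-T_v$. Since $\|U_i^*\|_\infty\le4$ and $N\vartheta\le1$, we obtain
\[
e_{i+1}\le5\Big(\max_{j\le i}e_j+Ch^r\Big).
\]
Hence $e_{N+1}\le Ch^r$.

For $v\in I_{N+1}$, the cube $Q_{N+1}(v)$ contains $[0,1]^k$. By \eqref{eq:norms} and \eqref{eq:inv1}, $|\psi_{N+1}(v)|_{[0,1]^k}\le C_0$. Also $|T_v|\le C$ on $[0,1]^k$. Thus $|(GT_v)(v)|\le Ch^r$, and
\begin{equation}\label{eq:GF}
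\|GF\|_\infty\le Ch^r.
\end{equation}

\medskip\noindent\emph{Step 5: The kernel of $G$.}
Let $W_i=U_{i-1}^*\cdots U_0^*$, so that $W_iW_i^*=\Id$ and $W_1=G_1$. We have $\tn{U_i}\le8$ and $\tn{E_j}\le1$. By \eqref{eq:small}, restriction to $I_{i+1}$ followed by multiplication by $c_{ij}$ has $\tn\cdot$-norm at most $\vartheta$. Induction in \eqref{eq:rec} gives
\[
\tn{G_i}\le9^i,\qquad\tn{W_i}\le9^i,\qquad\tn{G_i-W_i}\le N\vartheta\,9^i.
\]
Consequently $\|GG^*-\Id\|_\infty\le2N\vartheta\,81^{N+1}=1/2$. So $G$ is onto, and $\|(GG^*)^{-1}\|_\infty\le2$.

Let $V=\ker G$. Its dimension is $|I|-|I_{N+1}|$. This is the total number of clusters, which is at most $CJ$. Since $G_11=0$, the recursion shows that $V$ contains the constants. Finally,
\[
\Id-\Pi_V=G^*(GG^*)^{-1}G.
\]
This identity bounds $\|\Pi_V\|_\infty$, and together with \eqref{eq:GF} it gives the approximation bound.
\end{proof}

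\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\subsection{From Finite Sets to Networks}\label{sec:grid}

Fix an integer $b\ge2$. For a shift $\zeta\in(0,1)^p$, put $y=2^bx+\zeta$ and consider the cells $\mathcal C_v=\{x:\lfloor y\rfloor=v\}$, $v\in\Z^p$. We choose $\zeta$ so that every cell whose closure meets $S$ has an interior that meets $S$.

Such a shift exists. For fixed $v$, the shifts in $\R^p$ for which the interior meets $S$ form an open set. The shifts for which only the closure meets $S$ lie in the boundary of that set, which is nowhere dense. Only finitely many $v$ matter.

Let $I=\{v:\mu(\mathcal C_v)>0\}\subset\{0,\dots,2^b\}^p$, with weights $w_v=\mu(\mathcal C_v)$. Let $Af(v)$ be the $\mu$-mean of $f$ on $\mathcal C_v$. For $0<\eta\le1/4$ define
\begin{align}
\pi_v(x)&=\mathrm{Leb}\{t\in[0,1]:\lfloor y+\eta t\mathbf 1\rfloor=v\}\notag\\
&=\sigma\Big(\min\Big\{1,\min_i\frac{v_i+1-y_i}{\eta}\Big\}-\max\Big\{0,\max_i\frac{v_i-y_i}{\eta}\Big\}\Big).\label{eq:pi}
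\end{align}
These functions sum to one and are computed exactly by ReLU networks. By the choice of $\zeta$, the cells outside $I$ are at positive distance from $S$. Hence, for small $\eta$, only indices $v\in I$ contribute on $S$. For $u\in\ell^2(I)$ put
\[
\mathcal J_\eta u=\sum_{v\in I}u(v)\pi_v.
\]
For each $x\in\mathcal C_v$, we have $\pi_v(x)=1$ once $\eta$ is small enough.

\begin{lemma}\label{lem:net}
Let $1,u_1,\dots,u_n$ be a basis of a subspace $V\subset\ell^2(I)$. For small $\eta$, any network with $g_j=\mathcal J_\eta u_j+\|u_j\|_\infty$ on $S$, $1\le j\le n$, is admissible. Such networks exist, and they satisfy
\[
\sup_{x\in S}|\Pi_\theta f(x)-\mathcal J_\eta\Pi_VAf(x)|\le\gamma_\eta\|f\|_{L^2(\mu)}\qquad\text{for all }f\in L^2(\mu),
\]
where $\gamma_\eta\to0$ as $\eta\to0$.
\end{lemma}

\begin{proof}
The functions $g_j$ are nonnegative on $S$, so the last activation leaves them unchanged. Existence follows from \eqref{eq:pi}. Since $\mathcal J_\eta1=1$ on $S$, the functions $1,g_1,\dots,g_n$ span $\mathcal J_\eta V$.

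Take an orthonormal basis $\phi_0,\dots,\phi_n$ of $V$. The functions $\mathcal J_\eta\phi_j$ are bounded uniformly in $\eta$. They converge in $L^2(\mu)$ to the step functions with values $\phi_j(v)$ on $\mathcal C_v$. Their Gram matrix $\Lambda_\eta$ therefore tends to the identity, which proves admissibility. Moreover,
\[
\Pi_\theta f=\sum_{i,j}(\Lambda_\eta^{-1})_{ij}\,\langle f,\mathcal J_\eta\phi_j\rangle_\mu\,\mathcal J_\eta\phi_i,
\qquad
\langle f,\mathcal J_\eta\phi_j\rangle_\mu=\langle Af,\phi_j\rangle+o(1)\|f\|_{L^2(\mu)}.
\]
Comparing with $\mathcal J_\eta\Pi_VAf=\sum_j\langle Af,\phi_j\rangle\mathcal J_\eta\phi_j$ proves the bound.
\end{proof}

\subsection{Proof of Parts (i) and (ii)}

In Proposition~\ref{prop:main}, $J\le2h^{-k}$. If $q$ is below a sufficiently large constant, a network of final width zero satisfies (i). Otherwise choose a power of two $h\le1$, with $h\le Cq^{-1/k}$, for which the dimension bound in the proposition is at most $q+1$.

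The functions $F\circ\tau$, $F\in\Hol^r_k$, are uniformly equicontinuous. Choose $b$ so that each of them changes by at most $Ch^r$ between points at maximum-norm distance at most $2^{1-b}$. For $v\in I$, the point $2^{-b}v$ lies in $\mathcal C_v\cap\D$. Apply Proposition~\ref{prop:main} with $z_v=\tau(2^{-b}v)$, and then Lemma~\ref{lem:net} with $\gamma_\eta\le h^r$. The final width is at most $q$.

For $f=F\circ\tau$ we have $|Af(v)-F(z_v)|\le Ch^r$. Both norm bounds of the proposition then give $\|Af-\Pi_VAf\|_\infty\le Ch^r$. If $x\in S$ and $\pi_v(x)>0$, then $|f(x)-Af(v)|\le Ch^r$. Hence
\[
|f(x)-\mathcal J_\eta\Pi_VAf(x)|\le Ch^r,
\]
and Lemma~\ref{lem:net} gives the approximation bound in (i). For arbitrary bounded $f$, the lemma gives $\sup_S|\Pi_\theta f|\le C\|f\|_\infty$. Taking $f=\operatorname{sign}s_\theta(x,\cdot)$ bounds $\E|s_\theta(x,X)|$.

For (ii), fix $x\in S$ and put $f=M(m_\theta(x),\cdot)-M(m_\oplus(x),\cdot)$. The definition of $m_\theta(x)$ gives $\Pi_\theta f(x)\le0$. By Assumption~\ref{ass:smooth} and part (i),
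\[
\mathcal E_\theta(x)=f(x)\le f(x)-\Pi_\theta f(x)\le CKq^{-r/k}.\tag*{\qed}
\]

\subsection{Proof of Part (iii)}

Now $k=p$ and $z_v=2^{-b}v$. We may take $b=\lceil\max(r,1)\log_2(1/h)\rceil+2$, so that $b\le C\log(q+2)$. Order $I$ lexicographically. On the finite grid, order intervals are described by linear inequalities in $v$.

\medskip\noindent\emph{Local features.}
Let $H_0$ be the smallest power of two that is at least $\min(bh,1)$. Apply Proposition~\ref{prop:main} separately to the points in each dyadic cube of side $H_0$. Each application has $J\le C(H_0/h)^p$, because the cube has at most $b$ proper ancestors in $[0,1]^p$, and $b\le(H_0/h)^p$ when $H_0<1$.

The direct sum $V$ of the resulting spaces has dimension at most $Ch^{-p}$ and satisfies the same norm bounds. After adjusting the constant in the choice of $h$, the proof of (i) and (ii) applies to it. It has a basis $1,u_1,\dots,u_n$ in which each $u_j$ is supported in one cube of side $H_0$.

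\medskip\noindent\emph{Piecewise polynomial structure.}
Call a subset of $I$ a \emph{region} if it is cut out of $I$ by at most $Cb$ strict or weak polynomial inequalities in $v$, of degree at most $C$. We claim that the points in each cube of side $h$ split into at most $b^C$ regions, on each of which every $u\in V$ is a polynomial in $v$ of degree at most $r_0$.

Extend $G_if$ by zero at removed points. We refine the partition round by round and maintain three properties:
\begin{itemize}
\item each removed point is a region by itself;
\item on every other region, the cube $Q_i(v)$ and the earlier clusters do not depend on $v$;
\item on every region, $G_if-f$ is a polynomial of degree at most $r_0$, for each $f$.
\end{itemize}
The last property implies that $\psi_i(v)$ is a polynomial of degree at most $r_0$ in $v$.

In round $i$, first split each active region according to the box containing $\psi_i(v)$. This uses boundedly many inequalities and fixes the cluster. Next split it according to the removed point and the blocks of Lemma~\ref{lem:helmert}. Since $\log_2|I|\le Cb$, this amounts to intersecting with at most $Cb$ order intervals. On each surviving piece, $U_i^*G_if-G_if$ is constant, $\widetilde\psi(v)$ is a polynomial, and $\Psi_1,\dots,\Psi_i$ are fixed.

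Finally, split according to $Q_{i+1}(v)$. At most $b+1$ cubes are considered, and the feasibility of each is a polynomial inequality of degree at most $2r_0$. The coefficients $c_{ij}(v)$ are then linear in $\widetilde\psi(v)$, so \eqref{eq:rec} preserves the three properties. Round $0$ is handled in the same way, with no boxes and no coefficients.

Each of the $N+1$ rounds multiplies the number of regions by at most $Cb^2$ and adds at most $Cb$ inequalities. For $u\in\ker G$ we have $u=-(Gu-u)$, which proves the claim. In particular, there are at most $qb^C$ regions, and each $u_j$ is nonzero on at most $b^C$ of them.

\medskip\noindent\emph{Computing the features from digits.}
Let $\clip(t)=\sigma(t)-\sigma(t-1)\in[0,1]$. For $|t|\le B$ and $\xi\in[0,1]$, the gate
\[
t\odot\xi=\sigma\{t-B(1-\xi)\}-\sigma\{-t-B(1-\xi)\}
\]
equals $t\xi$ if $\xi\in\{0,1\}$ or $t=0$.

Suppose the binary digits of $v\in I$ and a number $\pi\in[0,1]$ are given. Repeated gating by the digits computes all monomials in $v$ of degree at most $C$, and their products with $\pi$, with bounded depth and $Cb$ parameters. Since $I$ is finite, the indicator on $I$ of a polynomial inequality equals $\clip$ of an affine function of the polynomial. A conjunction of indicators is $\clip$ of an affine function of their sum.

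We can therefore compute all region indicators. We obtain $\pi u_j(v)$ by gating $\pi$ times the appropriate polynomial with each indicator, and summing. For all $j$ together, this takes bounded depth and at most $qb^C$ parameters. If $\pi=0$, the output is zero whatever numbers in $[0,1]$ are supplied as digits.

\medskip\noindent\emph{Computing the digits.}
For each parity vector $e\in\{0,1\}^p$, put
\[
y_i^e=\frac{y_i-e_i+1/2}{2},\qquad
v_i^e=2\big(\lfloor y_i^e\rfloor\bmod2^b\big)+e_i,\qquad
\rho_e=\min_i\dist(y_i^e,\Z).
\]
Let $x\in S$. If $\pi_v(x)>0$ and $v\equiv e\pmod2$, then $v\in I$ and $v_i-1/4<y_i<v_i+1$ for all $i$. Hence $v=v^e$ and $\rho_e\ge1/8$. It follows that
\[
\mathcal J_\eta u_j(x)=\sum_e\pi_{v^e}(x)\,u_j(v^e),
\]
where terms with $\pi_{v^e}(x)=0$ are read as zero.

Composing the tent map $O(b)$ times computes any triangle wave with $O(2^b)$ teeth, using $O(b)$ layers and parameters. This computes $\rho_e$. The last digit of $v_i^e$ is $e_i$, and every other digit is a square wave in $y_i^e$ with jumps at integers. Where $\rho_e\ge1/16$, such a digit equals $\clip$ of an affine function of a triangle wave.

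Insert the computed digits into \eqref{eq:pi}, and take the minimum of the result with $\sigma(16\rho_e-1)$. This gives exactly $\pi_{v^e}(x)$. Indeed, both quantities vanish when $\rho_e\le1/16$. Otherwise the digits are exact, and $\sigma(16\rho_e-1)\ge1$ wherever $\pi_{v^e}(x)>0$.

Feed these numbers to the preceding subnetwork, sum over $e$, and add $\|u_j\|_\infty$. Values are carried between layers by $t=\sigma(t)-\sigma(-t)$. The resulting network is as in Lemma~\ref{lem:net}. It has $O(b)$ layers and at most $qb^C$ nonzero parameters. \qed

\section{Proofs of the Remaining Results}\label{sec:other}

\subsection{Proof of Corollary~\ref{cor:dist}}
Part (i) follows from Theorem~\ref{thm:upper}(ii) and the definition of $\Delta$.

In part (ii), $m_\oplus(x)=\E(Y\mid X=x)$, and $m_\theta(x)$ is the point of $\Omega$ nearest to $\E\{s_\theta(x,X)Y\}$. The nearest-point map is $1$-Lipschitz and fixes $m_\oplus(x)$. Therefore
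\[
d(m_\theta(x),m_\oplus(x))\le\sup_{\|u\|=1}\big|\Pi_\theta\langle u,m_\oplus\rangle(x)-\langle u,m_\oplus(x)\rangle\big|,
\]
and Theorem~\ref{thm:upper}(i) applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix a smooth function with values in $[0,1]$, supported in the interior of the unit cube and equal to one on the concentric cube of side $1/2$. For an integer $\nu\ge1$, put $n=\nu^p$ and $\delta=\nu^{-r}$. Divide $\D$ into $n$ equal cubes, and let $\chi_1,\dots,\chi_n$ be the rescaled copies of the function in these cubes.

Write $\chi=(\chi_1,\dots,\chi_n)$, and let $|\cdot|$ be the Euclidean norm. Then $|\chi|\le1$, with equality on a set of measure at least $2^{-p}$. The supports are disjoint, so $\delta|\chi|^2$ and $\delta\langle u,\chi\rangle$, for $|u|\le1$, lie in a multiple of $\Hol^r_p$ that depends only on $(p,r)$.

Given $q$, choose the smallest $\nu$ with $n\ge2^{p+3}(q+1)$. Then $\delta\ge c'q^{-r/p}$ for a constant $c'=c'(p,r)\in(0,1]$. The $\chi_i$ are orthogonal with squared norms at most $1/n$, and $\Pi_\theta$ has rank at most $q+1$. By Bessel's inequality,
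\[
\int|\Pi_\theta\chi|^2\,d\mu\le\frac{q+1}{n}\le2^{-p-3}.
\]
Markov's inequality now gives
\begin{equation}\label{eq:bad}
\mu\{x:|\chi(x)|=1,\ |\Pi_\theta\chi(x)|\le1/2\}\ge2^{-p-1}.
\end{equation}
For part (ii), take $Y=\delta\chi(X)\in\R^n\subset\ell^2$. Then $m_\oplus=\delta\chi$ and $m_\theta=\delta\Pi_\theta\chi$, so \eqref{eq:bad} proves the claim.

For part (i), let $\Omega_\nu=\{u\in\R^n:|u|\le1\}\times\{-1,0,1\}$, with
\[
d((u,e),(u',e'))=
\begin{cases}
\delta^{1/\alpha}|u-u'|&\text{if }e=e'=0,\\
\{\delta|u-u'|^2+(e-e')^2\}^{1/2}&\text{otherwise.}
\end{cases}
\]
This is a Euclidean metric with the distances inside the middle layer enlarged. The triangle inequality can therefore fail only for two points of that layer and a third point outside it. In that case the distance between the first two is at most $2$, while each is at distance at least $1$ from the third. So $d$ is a metric, of diameter less than $3$. Let $\Omega$ be the disjoint union of all the $\Omega_\nu$, with distance $3$ between different components.

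For the chosen $\nu$, let $Y=(\chi(X),\xi)\in\Omega_\nu$, where $\xi$ is an independent symmetric sign. Then
\[
M((u,e),x)=1+e^2+\delta|u-\chi(x)|^2\quad\text{on }\Omega_\nu,\qquad M=9\quad\text{elsewhere.}
\]
This gives the required smoothness, and $m_\oplus(x)=(\chi(x),0)$.

Consider a point at distance $\rho\le3$ from $m_\oplus(x)$. If it lies in the middle layer of $\Omega_\nu$, its excess objective is $\delta|u-\chi(x)|^2\ge(\rho/2)^\alpha$, because $|u-\chi(x)|\le2$ and $\alpha\ge2$. Every other point has excess objective at least $1$. Hence $\Delta(\rho)\ge(\rho/3)^\alpha$.

On $\Omega_\nu$, the DFNN objective equals $e^2+\delta|u-\Pi_\theta\chi(x)|^2$ plus a term independent of $(u,e)$. Elsewhere it equals $9$. So a minimizer exists and can be chosen as in Assumption~\ref{ass:exist}. Every minimizer either lies outside $\Omega_\nu$ or equals $(\widehat u,0)$, where $\widehat u$ is the point of the unit ball nearest to $\Pi_\theta\chi(x)$. On the set in \eqref{eq:bad}, both cases give
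\[
\mathcal E_\theta(x)\ge\delta/4,\qquad d(m_\theta(x),m_\oplus(x))\ge\delta^{1/\alpha}/2.
\]
This proves (i) with $c=c'/4$. \qed

\subsection{Proof of Theorem~\ref{thm:risk}}
Fix $\varepsilon>0$, and let $(\omega_j)$ be dense in $\Omega$. By continuity in $\omega$ and dominated convergence,
\[
\int\min_{j\le n}M(\omega_j,x)\,d\mu(x)\to R(m_\oplus)\qquad\text{as }n\to\infty.
\]
For the grids of Appendix~\ref{sec:grid}, the cell averages of any $f\in L^1(\mu)$ converge to $f$ in $L^1(\mu)$ as $b\to\infty$. This is clear for continuous $f$, and averaging is a contraction. Write $M_v(\omega)=\{AM(\omega,\cdot)\}(v)$. We can thus fix a grid with
\begin{equation}\label{eq:grid}
\sum_{v\in I}w_v\inf_\omega M_v(\omega)\le R(m_\oplus)+\varepsilon.
\end{equation}
Use Lemma~\ref{lem:net} with $V=\ell^2(I)$.

Put $\varphi_\omega=M(\omega,\cdot)-M(o,\cdot)-d^2(\omega,o)$ and $\varsigma^2=\E d^2(Y,o)$. The triangle inequality gives
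\[
|d^2(y,\omega)-d^2(y,o)-d^2(\omega,o)|\le2d(y,o)d(\omega,o),
\]
so $\|\varphi_\omega\|_{L^2(\mu)}\le2\varsigma\,d(\omega,o)$. The output $m_\theta(x)$ minimizes $d^2(\omega,o)+\Pi_\theta\varphi_\omega(x)$, which vanishes at $\omega=o$. For small $\eta$, Lemma~\ref{lem:net} gives
\[
\sup_S|\Pi_\theta\varphi_\omega|\le B\,d(\omega,o),\qquad B=2\varsigma\Big(1+\max_vw_v^{-1/2}\Big).
\]
Hence $d(m_\theta(x),o)\le B$ on $S$.

Let $\mathcal C_v^\eta=\{x\in S\cap\mathcal C_v:\pi_v(x)=1\}$. These sets increase to $S\cap\mathcal C_v$ as $\eta\downarrow0$. On $\mathcal C_v^\eta$ the features are constant, so the output is a single point $\widehat\omega_v$. Its minimizing property and Lemma~\ref{lem:net} give, for every $\omega$,
\[
M_v(\widehat\omega_v)\le M_v(\omega)+2\gamma_\eta\varsigma\{B+d(\omega,o)\}.
\]
Thus $M_v(\widehat\omega_v)\to\inf_\omega M_v(\omega)$ as $\eta\to0$. Moreover,
\[
R(m_\theta)\le\sum_vw_vM_v(\widehat\omega_v)+\E\Big[\{d(Y,o)+B\}^2\,1\Big\{X\notin\bigcup_v\mathcal C_v^\eta\Big\}\Big].
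\]
The last term tends to zero. By \eqref{eq:grid}, $R(m_\theta)\le R(m_\oplus)+2\varepsilon$ for small $\eta$. This proves the first assertion.

It follows that $\mathcal E_{\theta_j}\to0$ in $L^1(\mu)$. Every subsequence therefore has a further subsequence along which $m_{\theta_j}(x)$ is a minimizing sequence of $M(\cdot,x)$ for almost every $x$. The second assertion follows. \qed

\end{document}
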